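# A short proof of the scalarization theorem for properly nondominated elements with variable ordering structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Eichfelder and Kasimbeyli characterized properly nondominated elements by functionals built from augmented dual cones, using a nonlinear separation theorem for two cones. We prove their characterization by separating a point from a convex set. The proof works in every real normed space, provided that the ordering cones involved are closed and convex and admit strictly positive continuous linear functionals. Under these assumptions, every nondominated element is properly nondominated in the sense of Henig. We also show that the necessary conditions for properly *minimal* elements stated in their preprint fail in an infinite-dimensional Hilbert space, and we prove them under the added assumption of a compact norm-base.

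**Key Words:** Vector optimization, variable ordering structure, properly nondominated element, augmented dual cone, separation.

**Mathematics subject classifications:** 90C29, 90C48, 46A22.

## 1 Introduction

When preferences change with the outcome under consideration, a single ordering cone has to give way to a family of cones $\mathcal D(y)$. A candidate $\bar y$ can then be compared with a competitor $y$ in two ways. Using the cone of the competitor gives the nondominated elements of Yu [12]. Using the cone of the candidate gives the minimal elements studied by Chen and Yang [3].

Eichfelder and Kasimbeyli [5] carried the proper efficiency notions of Henig, Benson [1] and Borwein [2] over to both settings. They treat minimal elements mostly by reduction to results of Kasimbeyli [10] for one fixed cone. We therefore regard their characterization of properly nondominated elements, [5, Theorems 5.9–5.12 and 5.14], as the main theorem. All statement numbers and comments concerning [5] refer to the preprint of April 2013.

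The substantial half of that theorem consists of the necessary conditions. Their proofs enlarge $\mathcal D(y)$ to an $\varepsilon$-conic neighborhood and apply the nonlinear separation theorem of [10] in a reflexive space. The resulting inequality is then extended from the boundary of the neighborhood to its exterior.

For a fixed ordering cone, García-Castaño, Melguizo-Padial and Parzanese [6] later developed this method in normed spaces, and Günther and colleagues [8, 9] did so in topological linear spaces. These works still separate one cone from another. The closest work for variable ordering structures is that of Eichfelder and Gerlach [4], who characterize properly optimal elements of nonconvex sets using the ordinary dual cones. The insight that these cones can suffice is theirs, and we claim no priority for the purely linear case of our theorem. The full text of [4] was not available to us, so our comparison of proofs is with [5] and [6].

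Our proof uses the fact that the functional may depend on $y$, so that it has to keep only the single vector $\bar y-y$ apart from $\mathcal D(y)$. A linear functional does this, and adding a large multiple of it to any element of the augmented dual cone gives the required element. The three notions of properness are handled at once. Conic neighborhoods, weak compactness and nonlinear separation are not needed, and no result of [5] or [10] is used.

Section 2 fixes the definitions, and Section 3 contains two elementary lemmas. Subsection 4.1 deals with properly minimal elements, where three statements of [5] need an additional assumption. The main theorem is proved in Subsection 4.2, which is independent of Subsection 4.1.

## 2 Preliminaries

Let $(Y,\|\cdot\|)$ be a real normed space with dual $Y^*$ and closed unit ball $B$. Cones contain $0$, and $\operatorname{cone}(\Omega):=\mathbb R_+\Omega$. The *norm-base* $K_U$ of a cone $K$ is its set of unit vectors. For $\bar y\in\Omega\subset Y$ we use the closed cones
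$$C(\Omega,\bar y):=\operatorname{cl}\operatorname{cone}(\Omega-\bar y),$$
$$T(\Omega,\bar y):=\{\lim_n\lambda_n(y_n-\bar y)\mid \lambda_n>0,\ y_n\in\Omega,\ y_n\to\bar y\}.$$
The first contains both $\Omega-\bar y$ and the second. If $\Omega$ is starshaped with respect to $\bar y$, then
$$\Omega-\bar y\subset T(\Omega,\bar y),\tag{1}$$
as one sees by taking $y_n=\bar y+(y-\bar y)/n$ and $\lambda_n=n$ for $y\in\Omega$.

### 2.1 Variable ordering structure and optimality notions

Throughout, $\mathcal D\colon Y\to2^Y$ is a map whose values are closed, convex, pointed and nontrivial cones, and $\bar y\in A\subset Y$. We put
$$M:=\bigcup_{a\in A}(a+\mathcal D(a)),\qquad N:=A+\mathcal D(\bar y).$$

**Definition 2.1.** An element $\bar y$ of a set $\Omega$ is *nondominated* in $\Omega$ if $\bar y-y\notin\mathcal D(y)$ for all $y\in\Omega\setminus\{\bar y\}$. It is *minimal* in $\Omega$ if $\bar y-y\notin\mathcal D(\bar y)$ for all such $y$.

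**Definition 2.2** ([5, Definition 5.1]). A nondominated element $\bar y$ of $A$ is *properly nondominated* in the sense of

- (a) *Henig*, if it is nondominated in $A$ with respect to some cone-valued map $\mathcal K$ with $\mathcal D(y)\setminus\{0\}\subset\operatorname{int}\mathcal K(y)$ for all $y\in Y$;
- (b) *Benson*, if it is nondominated in $\bar y+C(M,\bar y)$;
- (c) *Borwein*, if it is nondominated in $\bar y+T(M,\bar y)$.

Replacing "nondominated" by "minimal" and $M$ by $N$ defines the three kinds of *properly minimal* elements.

### 2.2 Separability

We use the classical strict separation theorem [11, Theorem 3.4(b)]: *if $E$ and $F$ are disjoint nonempty convex subsets of a real locally convex space, with $E$ compact and $F$ closed, then $\max_E g<\inf_F g$ for some continuous linear functional $g$.* For the main theorem, $E$ will always be a single point.

To compare results, we give a name to the hypothesis used in [5].

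**Definition 2.3.** Closed cones $K$ and $L$ have the *separation property* [10] if
$$\operatorname{cl}\operatorname{co}(K_U)\ \cap\ \operatorname{cl}\operatorname{co}\big((L_U\cap\partial L)\cup\{0\}\big)=\emptyset.\tag{2}$$
We say that $K$ *satisfies* (S) if $Y$ is a reflexive Banach space and, for every $\varepsilon\in(0,1)$, the cones $K$ and $L=K_\varepsilon:=\operatorname{cone}(K_U+\varepsilon B)$ have the separation property.

## 3 Augmented dual cones and scalarization functionals

To a pair $p=(\ell,\alpha)\in Y^*\times\mathbb R_+$ we associate the continuous sublinear functional
$$\varphi_p(z):=\ell(z)+\alpha\|z\|.$$
The *quasi-interior of the augmented dual cone* [10] of a cone $K$ is
$$K^{a\#}:=\{(\ell,\alpha)\in Y^*\times\mathbb R_+\mid \ell(d)>\alpha\|d\|\ \text{ for all } d\in K\setminus\{0\}\}.$$
It is nonempty exactly when some $\ell\in Y^*$ is positive on $K\setminus\{0\}$. Given pairs $p_y\in\mathcal D(y)^{a\#}$, the scalarization functionals of [5] are
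$$\xi^\#_{\bar y,\bar y}(y)=\varphi_{p_{\bar y}}(y-\bar y),\qquad \zeta^\#_{\bar y}(y)=\varphi_{p_y}(y-\bar y).$$
Both vanish at $\bar y$.

The first lemma yields the necessary conditions of the main theorem. Its device, adding a nonnegative functional to a strictly positive one, is standard for ordinary dual cones.

**Lemma 3.1.** *Let $K$ be a nontrivial closed convex cone.*

- *(i) If $0\notin\operatorname{cl}\operatorname{co}(K_U)$, in particular if $K$ satisfies (S), then $K^{a\#}$ contains a pair $(\ell,1)$.*
- *(ii) If $(\ell,\alpha)\in K^{a\#}$ and $-h\notin K$, then there is $\ell'$ with $(\ell',\alpha)\in K^{a\#}$ and $\ell'(h)>0$.*

*Proof.* (i) Condition (S) implies the hypothesis because the second set in (2) contains $0$. Separate $0$ from $\operatorname{cl}\operatorname{co}(K_U)$, and scale the functional so that it exceeds $1$ on $K_U$.

(ii) Choose $g\in Y^*$ with $g(-h)<\inf_K g$. A linear functional that is bounded below on a cone has infimum $0$ there. Hence $g\ge0$ on $K$ and $g(h)>0$. Take $\ell'=\ell+tg$ with $t>0$ large. □

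The second lemma yields the sufficient conditions. It condenses the arguments given for them in [5]; see also [7, 10]. Put
$$P_p:=\{z\mid\varphi_p(z)\ge0\},\qquad V_p:=\{z\mid\varphi_p(-z)<0\}\cup\{0\}.$$
Then $P_p$ is a closed cone, $V_p$ is a convex cone, and $P_p\cap(-V_p)=\{0\}$.

**Lemma 3.2.** *If $K$ is a cone and $p\in K^{a\#}$, then $K\setminus\{0\}\subset\operatorname{int}V_p$ and $P_p+K\subset P_p$.*

*Proof.* The set $\{z\mid\varphi_p(-z)<0\}$ is open, and it contains $K\setminus\{0\}$ by the definition of $K^{a\#}$. For $z\in P_p$ and $d\in K$, subadditivity gives $\varphi_p(z+d)\ge\varphi_p(z)-\varphi_p(-d)\ge0$. □

## 4 Properly optimal elements

### 4.1 Characterizing properly minimal elements

In this subsection $D:=\mathcal D(\bar y)$. The first result contains [5, Theorems 5.7 and 5.8(iii)].

**Theorem 4.1.** *If $p\in D^{a\#}$ and $\varphi_p\ge0$ on $A-\bar y$, then $\bar y$ is properly minimal in $A$ in the senses of Henig, Benson and Borwein.*

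*Proof.* We have $A-\bar y\subset P_p$. By Lemma 3.2, the closed cone $P_p$ contains $N-\bar y$, and hence $C(N,\bar y)$ and $T(N,\bar y)$. It meets $-V_p$, and therefore $-D$, only in $0$. This proves all three assertions, with $\mathcal K(\bar y)=V_p$ and $\mathcal K(y)=Y$ for $y\ne\bar y$ in the Henig case. □

The converses in [5] assume that $D$ satisfies (S). They assert that some $p\in D^{a\#}$ has $\varphi_p\ge0$

- on $A-\bar y$, if $\bar y$ is Henig properly minimal (Theorem 5.8(i));
- on $A-\bar y$, if $\bar y$ is Benson properly minimal and $D$ has a weakly compact base (Theorem 5.8(ii));
- on $T(N,\bar y)$, if $\bar y$ is Borwein properly minimal (Theorem 5.13).

All three are false in this generality.

**Example 4.2.** In the Hilbert space $Y=\mathbb R\times\ell^2$, let $\mathcal D$ be constant with value
$$D=\{(t,x)\mid\|x\|\le t\}.$$
This cone has the weakly compact base $\{(1,x)\mid\|x\|\le1\}$.

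*Condition (S) holds.* The cone $D$ is circular, with axis $(1,0)$ and half-angle $\pi/4$. For a unit vector $u$, the cone $\operatorname{cone}(u+\varepsilon B)$ is circular, with axis $u$ and half-angle $\arcsin\varepsilon$. Since the angle is the geodesic distance on the unit sphere,
$$D_\varepsilon=\{(t,x)\mid t\ge\|(t,x)\|\cos\theta\},\qquad\theta=\pi/4+\arcsin\varepsilon\in(\pi/4,3\pi/4).$$
For $K=D$ and $L=D_\varepsilon$ we thus have $t\ge1/\sqrt2$ on the first set in (2), and $t\le\max\{0,\cos\theta\}<1/\sqrt2$ on the second.

*A properly minimal element.* Let $s_n=n/(n+1)$ and $q(x)=\|(s_nx_n)_{n\ge1}\|$. Then $q$ is a norm with $q(x)<\|x\|$ for $x\neq0$. Put $\bar y=0$ and
$$A=\{(t,x)\mid t+q(x)\ge0\},\qquad H=\{(t,x)\mid q(x)+\|x\|\le2t\}.$$
The cone $H$ is closed, convex and pointed, and $D\setminus\{0\}\subset\operatorname{int}H$. Any $(t,x)\in A\cap(-H)$ satisfies $q(x)+\|x\|\le-2t\le2q(x)$, which forces $(t,x)=0$. So $0$ is Henig properly minimal.

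For $(t,x)\in A$ and $(t',x')\in D$ we have
$$t+t'+q(x+x')\ge t+q(x)+t'-q(x')\ge0.$$
Hence $N=A$. As $A$ is a closed cone, $C(N,0)=T(N,0)=A$. So $0$ is also Benson and Borwein properly minimal.

*No pair exists.* Suppose that $p=(\ell,\alpha)\in D^{a\#}$ and $\varphi_p\ge0$ on $A$. Let $c=\ell(1,0)$, and let $(e_n)$ be the standard basis of $\ell^2$. Averaging the inequalities at $(1,\pm e_1)\in D$ gives $c>\sqrt2\,\alpha$. Averaging those at $(-s_n,\pm e_n)\in A$ gives $cs_n\le\alpha\sqrt{1+s_n^2}$. Letting $n\to\infty$ yields $c\le\sqrt2\,\alpha$, a contradiction.

The three statements become true if $D_U$ is norm compact, which is automatic in finite dimensions. The separation step in the next proof is that of [10] and [6, Theorems 3.1 and 3.3]. We include it for completeness and do not claim to simplify it.

**Theorem 4.3.** *Let $D$ satisfy (S) and let $D_U$ be compact.*

- *(i) If $\bar y$ is Henig or Benson properly minimal in $A$, then some $p\in D^{a\#}$ has $\varphi_p\ge0$ on $A-\bar y$.*
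- *(ii) If $\bar y$ is Borwein properly minimal in $A$, then some $p\in D^{a\#}$ has $\varphi_p\ge0$ on $T(N,\bar y)$.*

*Proof.* In the Henig, Benson and Borwein cases, respectively, let $Q$ be
$$\big(Y\setminus\operatorname{int}(-\mathcal K(\bar y))\big)\cup\{0\},\qquad C(N,\bar y),\qquad T(N,\bar y).$$
Then $Q$ is a closed cone that contains the set in question, and $D\cap(-Q)=\{0\}$. By compactness there is $\varepsilon\in(0,1)$ with $\varepsilon<\operatorname{dist}(D_U,-Q)$. Thus $D_\varepsilon\cap(-Q)=\{0\}$.

For $K=D$ and $L=D_\varepsilon$, the two sets in (2) are bounded, closed and convex, hence weakly compact by reflexivity. Strict separation gives $\ell\in Y^*$ and $\alpha$ with $\ell>\alpha$ on the first and $\ell<\alpha$ on the second. In particular, $\alpha>0$ and $p=(\ell,\alpha)\in D^{a\#}$.

The convex set $W=\{z\mid\ell(z)>\alpha\|z\|\}$ meets $D_\varepsilon$ and, by homogeneity, misses $\partial D_\varepsilon$. Being connected, it lies in $D_\varepsilon\setminus\{0\}$. Hence $W\cap(-Q)=\emptyset$, which means that $\varphi_p\ge0$ on $Q$. □

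### 4.2 Characterizing properly nondominated elements

We now prove the main theorem. It is stated for an arbitrary set $\Omega$ so that it applies to both $A$ and $M$.

**Theorem 4.4.** *Let $Y$ be a real normed space and $\bar y\in\Omega\subset Y$. Assume that $\mathcal D(y)^{a\#}\ne\emptyset$ for all $y\in\Omega$. The following are equivalent.*

- *(a) $\bar y$ is Henig properly nondominated in $\Omega$.*
- *(b) $\bar y$ is nondominated in $\Omega$.*
- *(c) There are pairs $p_y=(\ell_y,\alpha_y)\in\mathcal D(y)^{a\#}$, $y\in\Omega$, such that*
$$\ell_y(y-\bar y)+\alpha_y\|y-\bar y\|\ge0\quad\text{for all }y\in\Omega.\tag{3}$$

*If these hold, the pairs can be chosen so that (3) is strict for $y\ne\bar y$.*

*Proof.* (a)⇒(b) is part of the definition.

(b)⇒(c). For $y\in\Omega\setminus\{\bar y\}$ we have $\bar y-y\notin\mathcal D(y)$. Lemma 3.1(ii), with $K=\mathcal D(y)$ and $h=y-\bar y$, gives a pair for which (3) is strict. At $y=\bar y$ any pair will do.

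(c)⇒(a). Let $\mathcal K(y)=V_{p_y}$ for $y\in\Omega$, and $\mathcal K(y)=Y$ otherwise. By Lemma 3.2, $\mathcal D(y)\setminus\{0\}\subset\operatorname{int}\mathcal K(y)$. For $y\in\Omega\setminus\{\bar y\}$, inequality (3) says that $\bar y-y\notin\mathcal K(y)$, and so also $\bar y-y\notin\mathcal D(y)$. □

With $\Omega=A$, the implication (c)⇒(a) is [5, Theorem 5.9] without its uniqueness assumption. The implication (a)⇒(c) gives [5, Theorem 5.11], since (S) implies our hypothesis by Lemma 3.1(i). Lemma 3.1(ii) does not change $\alpha$, so one can always take $\alpha_y=0$, and under (S) one can also take $\alpha_y=1$.

**Corollary 4.5.** *Assume that $\mathcal D(y)^{a\#}\neq\emptyset$ for all $y\in M$. Let $\bar y$ be Benson properly nondominated in $A$, or let it be Borwein properly nondominated in $A$ with $M$ starshaped with respect to $\bar y$. Then there are pairs $p_y\in\mathcal D(y)^{a\#}$, $y\in M$, that satisfy (3) with $\Omega=M$.*

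*Proof.* In the first case $M\subset\bar y+C(M,\bar y)$. In the second, $M\subset\bar y+T(M,\bar y)$ by (1). In both cases $\bar y$ is therefore nondominated in $M$, and Theorem 4.4 applies. □

This gives [5, Theorems 5.12 and 5.14] with no added hypothesis. Theorem 5.12 assumes (S) at every point of $Y$, so Lemma 3.1(i) applies. Theorem 5.14 assumes (S) on $A$ only. At the remaining points, $\mathcal D(y)^{a\#}\ne\emptyset$ is a standing assumption of [5, Sections 3.1 and 4], and the conclusion could not hold without it.

The last part of the characterization is the sufficient condition [5, Theorem 5.10].

**Corollary 4.6.** *Let one pair $p$ belong to $\mathcal D(y)^{a\#}$ for all $y\in\Omega:=\bar y+C(M,\bar y)$, and let $\varphi_p\ge0$ on $A-\bar y$. Then $\bar y$ is Benson and Borwein properly nondominated in $A$.*

*Proof.* As $A\subset\Omega$, Lemma 3.2 gives $a-\bar y+\mathcal D(a)\subset P_p$ for every $a\in A$. The closed cone $P_p$ thus contains $C(M,\bar y)$. By Theorem 4.4, $\bar y$ is nondominated in $\Omega$, and hence in its subsets $A$ and $\bar y+T(M,\bar y)$. □

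**Remark 4.7.** The pair in (3) depends on $y$, as it does in the proofs in [5]. This cannot be avoided. Let $Y=A=\mathbb R$, with $\mathcal D(y)=\mathbb R_+$ for $y\ge0$ and $\mathcal D(y)=-\mathbb R_+$ for $y<0$. Then (S) holds, $M=\mathbb R$, and $0$ is properly nondominated in all three senses. However, every $\varphi_p$ with $p\in\mathcal D(a)^{a\#}$ for some $a$ is negative at $1$ or at $-1$.

## 5 Conclusions

The characterization of properly nondominated elements in [5] follows from the separation of a point and a closed convex set. Reflexivity and the separation property can be replaced by the existence of a strictly positive continuous linear functional on each cone involved. Under this assumption, condition (3) characterizes ordinary nondominatedness, and Henig properness as in Definition 2.2 imposes nothing further.

For properly minimal elements, one pair has to serve a whole set. The necessary conditions then hold under (S) if the norm-base is compact, and they can fail under (S) alone.
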